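\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Roots missed by Backtracking New Q-Newton's method]{Backtracking New Q-Newton's method can miss almost all roots of a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Newton's method finds all roots of every polynomial of degree $d$ with roots in a given disc, starting from a fixed set of $O(d\log^2d)$ points outside the disc. We show that Backtracking New Q-Newton's method has no such property. For the exponent $\tau=1$ and any fixed shifts, we construct polynomials of arbitrarily large degree $d$, with simple roots in a disc, for which all the initial points outside the disc together find only $O(\sqrt d)$ roots. The construction hides $D$ roots by adding $O(\sqrt D)$ roots in a fixed surrounding annulus, and this number is optimal up to a factor $O(\sqrt{\log D})$. For every $\tau>0$, we prove that $N$ initial points fixed in advance, wherever they lie, find only $O(\sqrt d\log 2N)$ roots of some polynomial of degree $d$ with simple roots in the unit disc (monic if $\tau\geq1$). Hence a universal set of initial points needs at least $e^{c\sqrt d}$ elements.
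\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a polynomial of degree $d$ in one complex variable. Newton's method $z\mapsto z-P(z)/P'(z)$ may fail to converge on an open set of initial points, and its basins of attraction usually have fractal boundaries. Nevertheless, it is very good at finding {\bf all} the roots. Hubbard, Schleicher and Sutherland \cite{HSS} constructed a set of $O(d\log^2d)$ points outside the unit disc which meets the basin of every root of every $P$ whose roots lie in that disc. Such a set is called {\bf universal}. If a small probability of failure is accepted, then $O(d(\log\log d)^2)$ points suffice \cite{BLS}. Path lifting methods also find all the roots \cite{KMS}.

Backtracking New Q-Newton's method (BNQN) was introduced by Truong \cite{T}, building on \cite{Tetal}. It minimises $f=|P|^2/2$. One adds $\delta_j\|\nabla f\|^{\tau}Id$ to the Hessian, changes the signs of the negative eigenvalues, and runs Armijo's line search. We call $\delta_0,\delta_1,\delta_2$ the {\bf shifts}. The two other parameters, $\gamma_0$ and $\theta$, are recalled in Section 2. The {\bf basin} of a root is the set of all initial points whose orbit converges to it.

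For finding one root, BNQN behaves better than Newton's method. Convergence to a root from almost every initial point was proved for generic polynomials and random shifts in \cite{Tetal}, and Forn{\ae}ss, Hu and Truong \cite{FHT} removed these two assumptions. In degree $2$ the basins are half planes \cite{FHTW1}. In higher degrees the computed basins look regular \cite{T}, and they have been compared with Voronoi cells and with the basins of Newton's flow \cite{FHTW2}.

In view of this behaviour, \cite[Section 5.3]{T} proposes two procedures for finding many roots in a domain $B$, as flexible alternatives to \cite{HSS}. The first runs BNQN from random points of $B$, and the second from random points of $\partial B$. We know of no earlier lower bound on the number of runs needed, beyond the trivial one, and of no earlier example of a polynomial root whose basin for BNQN is bounded.

Our first result shows that the second procedure can miss almost all roots, however long it runs. It concerns $\tau=1$. This is the exponent used in the experiments of \cite{T}, and for it the algorithm, like Newton's method, is unchanged when $P$ is multiplied by a constant.

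\begin{theorem}\label{Theorem1}
Let $\tau=1$, and fix any distinct real shifts. There are constants $0<\rho<1/4$ and $C>0$ such that for every integer $D\geq C$ there is a polynomial $Q$, with roots in $\{1/2<|z|<2\}$, which has the following property.

Let $p$ be any polynomial of degree $D$ with roots in $\{|z|\leq\rho\}$, and apply BNQN to $P=pQ$, with any $\gamma_0$ and $\theta$. Then {\bf every} orbit starting in $\{|z|\geq2\}$ stays in $\{|z|>1/2\}$. In particular, the basins of all roots of $p$ are contained in $\{|z|<2\}$.

Moreover, $Q$ can be chosen to satisfy either one of the following conditions.

1) $Q$ has simple roots, and $\deg Q\leq C\sqrt D$.

2) $Q$ has at most $C$ distinct roots, and $\deg Q\leq D/100$.
\end{theorem}

If $p$ has simple roots, part 1 gives a polynomial with $d$ simple roots, of which only $O(\sqrt d)$ can be reached from outside. In part 2, the number of distinct roots which can be reached is bounded independently of the degree. The next result shows that the degree in part 1 is optimal up to a factor $O(\sqrt{\log D})$.

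\begin{theorem}\label{Theorem2}
Let $\tau=1$, and fix the shifts. There is $c>0$ such that if $Q$ has degree $k\geq1$ and roots in $\{1/2\leq|z|\leq2\}$, and if $k^2\log(2k)\leq cD$, then for $P=z^DQ$ the basin of $0$ contains at least $9/10$ of the circle $\{|z|=2\}$.
\end{theorem}

One may try to do better by starting inside the disc, by changing $\tau$, or by using new parameters in each run. Our last result covers all these options. A {\bf trial} is a choice of an initial point $z_0$ and of the parameters $\delta_0,\delta_1,\delta_2,\gamma_0,\theta$, which are then kept fixed along the orbit.

\begin{theorem}\label{Theorem3}
There are absolute constants $c,C>0$ such that the following hold for all $\tau>0$ and $d\geq C$. Let $\mathcal P_d$ be the set of polynomials of degree $d$ with simple roots in the open unit disc. If $\tau\geq1$, require them also to be monic.

1) Let $\nu$ be any Borel probability measure on the set of trials, and let $1\leq k\leq d/2$. Then for all $P$ in a non-empty open subset of $\mathcal P_d$ there are $k$ roots of $P$ such that, with probability at least $1-e^{-ck/\sqrt d}$, BNQN converges to one of these $k$ roots.

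2) For any $N$ trials there is $P\in\mathcal P_d$ for which they find at most $C\sqrt d\log(2N)$ roots. In particular, trials which find all roots of every $P\in\mathcal P_d$ number at least $e^{c\sqrt d}$.
\end{theorem}

For example, when the universal set of \cite{HSS} is used with BNQN, it may find only $O(\sqrt d\log d)$ roots.

Two features of BNQN are responsible. The first is that a simple root near a cluster of $d$ roots captures a proportion at least $c/\sqrt d$ of the incoming directions, whereas for Newton's flow the proportion is $1/(d+1)$. Repeating this at many scales gives Theorem \ref{Theorem3}. The second is that the search direction jumps when the algorithm switches from $\delta_0$ to $\delta_1$. We arrange that orbits move away from the switching curve on both sides, so that a small disc is never visited from outside. This is a discrete version of a repelling sliding segment in Filippov's theory \cite{Fil}. Mergelyan's theorem then lets us extend such discs to a closed barrier, which gives Theorem \ref{Theorem1}.

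{\bf Organisation of the paper:} Section 2 recalls the algorithm and defines a limiting version of it. Section 3 proves some auxiliary lemmas and then the three theorems. Section 4 contains conclusions and a question.

\section{Algorithms}

We identify $\C$ with $\R^2$, and write $f=|P|^2/2$, $H=\nabla^2f$ and $g=\|\nabla f\|$. For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$, and let $minsp(A)$ be the least eigenvalue of $|A|$.

{\bf BNQN} (\cite[Algorithm 2]{T}). Fix distinct real numbers $\delta_0,\delta_1,\delta_2$, together with $\tau>0$, $0<\gamma_0\leq1$ and $\theta\in\{0,1\}$. Put
\[
\kappa=\tfrac12\min_{j\neq l}|\delta_j-\delta_l|,\qquad \Delta=\max_j|\delta_j|.
\]
The algorithm iterates a map $T$. If $g(z)=0$, then $T(z)=z$. Otherwise:

1) Take the first $j$ for which $A=H+\delta_jg^\tau Id$ satisfies $minsp(A)\geq\kappa g^\tau$.

2) Put $w=|A|^{-1}\nabla f$ and $\widehat w=w/\max\{1,\theta|w|\}$.

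3) Put $T(z)=z-\gamma\widehat w$, where $\gamma$ is the first of $\gamma_0,\gamma_0/3,\gamma_0/9,\ldots$ for which
\[
f(z-\gamma\widehat w)-f(z)\leq-\gamma\langle\widehat w,\nabla f(z)\rangle/3.
\]

Both $\theta=1$ and $\theta=0$ are used in \cite{T}. We always write
\[
T(z)=z-hw,\qquad 0<h\leq1.
\]

{\bf The unshifted method.} In the proof of Theorem \ref{Theorem3}, we multiply all the $\delta_j$, and hence $\kappa$, by a factor $t\in[0,1]$. Elsewhere $t=1$. For a constant $M\geq1$ and $\tau<1$, BNQN for $MP$ is the method for $P$ with $t=M^{2(\tau-1)}$. For $t=0$ we have $A=H$, and at non-critical points $T$ is defined only where $H$ is invertible.

Orbits are bounded, since $f$ does not increase along them. We also use the following fact, as in \cite[Theorem 1.1]{T}.

\medskip
{\bf (F)} An orbit visits only finitely often a compact set which contains no critical point of $f$ (and on which $H$ is invertible, if $t=0$).
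\medskip

Indeed, on such a set $g$ and the eigenvalues of $|A|$ are bounded above and below. Hence $h$ is bounded below, and each visit lowers $f$ by a fixed amount.

\section{Theoretical results}

\subsection{Auxiliary lemmas}

At a point where $PP'\neq0$, put
\[
L=\frac{P'}{P},\qquad \varepsilon=-\frac{L'}{L^2},\qquad \eta=1-\varepsilon=\frac{PP''}{P'^2},
\]
\[
s=\frac{t\delta_jg^\tau}{|P'|^2}=\frac{t\delta_jg^{\tau-1}}{|L|},\qquad Z=\frac1{\varepsilon+s},
\]
where $j$ is the index chosen by the algorithm.

\begin{lemma}\label{LemmaFormula}
The eigenvalues of $A$ are $|P'|^2(1+s\pm|\eta|)$. If $\eta\neq0$, then
\begin{equation}\label{Eigen}
Lw=\frac{1+\bar\eta/|\eta|}{2\big|1+s+|\eta|\big|}+\frac{1-\bar\eta/|\eta|}{2\big|1+s-|\eta|\big|}.
\end{equation}
If $1+s>0$ and $2(1+s)\re Z>1$, then $A$ is positive definite and
\begin{equation}\label{Convex}
Lw=\frac{Z}{2(1+s)\re Z-1}.
\end{equation}
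\end{lemma}

\begin{proof}
We have $\nabla f=P\overline{P'}$ and $Hv=|P'|^2v+P\overline{P''}\bar v$. Use the conformal coordinate $u=Lv$ for tangent vectors, and divide by $|P'|^2$. Then $\nabla f$ becomes $1$, and $A$ becomes $u\mapsto(1+s)u+\bar\eta\bar u$. The map $u\mapsto\bar\eta\bar u/|\eta|$ is a reflection, which gives the eigenvalues and \eqref{Eigen}. The determinant is
\[
(1+s)^2-|\eta|^2=(2(1+s)\re Z-1)/|Z|^2.
\]
The solution of $(1+s)u+\bar\eta\bar u=1$ is $1+s-\bar\eta=Z/|Z|^2$ divided by this determinant.
\end{proof}

The next lemma gives two traps around a root.

\begin{lemma}\label{LemmaTrap}
Let $b$ be a root of $P$ of multiplicity $\mu$.

1) If $(z-b)L/\mu$, $Z/\mu$ and $1+s$ are within $1/20$ of $1$ at $z$, then $|T(z)-b|<|z-b|$.

2) There is an absolute constant $\beta>0$ with the following property. Let $\Lambda\in\C\setminus\{0\}$, $M\geq1$, $\xi=\Lambda(z-b)/\mu$, and
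\[
\Sigma=\{|\xi|\leq1/100\}\cup\{|\xi|\leq M,\ |\im\xi|\leq\tfrac12\re\xi\}.
\]
Assume that on $\Sigma\setminus\{b\}$ we have $PP'\neq0$, and that
\[
\frac{(z-b)L}{\mu(1+\xi)},\qquad\frac{Z}{\mu(1+\xi)^2},\qquad1+s
\]
are within $\beta$ of $1$. Then $T(\Sigma)\subset\Sigma$, and $\Sigma$ lies in the basin of $b$.
\end{lemma}

\begin{proof}
By \eqref{Convex}, in both cases
\[
T(z)-b=(z-b)(1-\alpha v),\qquad v=\frac{Z}{(z-b)L},\qquad\alpha=\frac{h}{2(1+s)\re Z-1}.
\]

1) Here $|v-1|\leq1/9$ and $0<\alpha\leq5/4$. Thus $|1-\alpha v|\leq|1-\alpha|+\alpha/9<1$.

2) For small $\beta$, part 1 applies when $|\xi|\leq1/100$. So let $\xi=x+iy$ lie in the truncated sector, with $|\xi|\geq1/100$. We have $\re(1+\xi)^2\geq1+2x$ and $|1+\xi|^2\leq2\re(1+\xi)^2$. Hence, for small $\beta$,
\[
2(1+s)\re Z-1\geq(2-6\beta)(1+2x)-1\geq1+3x.
\]
The truncated sector is convex, so it suffices to show that it contains $\xi(1-\alpha v)$ for $\alpha=1/(1+3x)$. If $v=1+\xi$, this point is
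\[
\xi\,\frac{2x-iy}{1+3x}=\frac{2x^2+y^2+ixy}{1+3x}.
\]
Its modulus is at most $0.7|\xi|$, and its slope is at most $1/4$ in absolute value. In general $|v-(1+\xi)|\leq3\beta|1+\xi|\leq303\beta|\xi|$. This changes the factor $2x-iy$ by a relative error $O(\beta)$, so the point stays in the truncated sector. Convergence to $b$ follows from (F).
\end{proof}

When checking the hypotheses of part 2, we use that $|1+\xi|\geq(1+|\xi|)/2$ on $\Sigma$.

For $\tau=1$ we need some more notation. Put
\begin{equation}\label{DefE}
E=K+iJ=|L|\varepsilon,\qquad\lambda=|L|(1-|\eta|)=\frac{2K-|E|^2/|L|}{1+\big|1-E/|L|\big|}.
\end{equation}
Thus $\lambda$ is the smaller eigenvalue of $H/g$. Define
\[
m(\lambda)=\begin{cases}|\lambda+\delta_0|&\text{if }|\lambda+\delta_0|\geq\kappa,\\|\lambda+\delta_1|&\text{otherwise.}\end{cases}
\]
Then $\kappa\leq m(\lambda)\leq|\lambda|+\Delta$, and $m(\lambda)\geq c_0(1+|\lambda|)$ for some $c_0>0$.

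\begin{lemma}\label{LemmaStep}
Let $\tau=t=1$.

1) $|T(z)-z|^2\leq3/(2\kappa|L|)$.

2) If $|L'|\geq4|L|(|L|+\Delta)$, then $|T(z)-z|\leq|L'|^{-1/2}$.

3) If $E$ stays bounded and $|L|\to\infty$, then $2Lw=1-iJ/m(\lambda)+O(1/|L|)$.
\end{lemma}

\begin{proof}
1) Armijo's condition and $f\geq0$ give $\kappa g|hw|^2\leq h^2\langle w,\nabla f\rangle\leq3f$. Also $g=2f|L|$.

2) Here $|\varepsilon|\geq4(1+|s|)$, so $\big|1+s\pm|\eta|\big|\geq|\varepsilon|/2$. Hence $|w|\leq2|L|/|L'|\leq|L'|^{-1/2}$.

3) The larger eigenvalue of $H/g$ tends to infinity. Hence $j$ is determined by $\lambda$, and $\big|1+s-|\eta|\big|=m(\lambda)/|L|$. Now insert $\bar\eta/|\eta|=1+iJ/|L|+O(|L|^{-2})$ in \eqref{Eigen}.
\end{proof}

\subsection{Proof of Theorem \ref{Theorem1}}

We will take $Q(z)=q(z^n)^\mu$, for one fixed polynomial $q$, and use the coordinate $\zeta=x+iy=n\log z$. Sets in the $\zeta$-plane are understood modulo $2\pi i$. As Step 3 will show, orbits move in the direction $-1+iJ/m$ in this coordinate. We first prescribe $E$ along a barrier, and then find $q$.

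\medskip
{\bf Step 1: the barrier.} Let $\sigma=\pm1$ be the sign of $\delta_1-\delta_0$, and let $K_*=-\delta_0+\sigma\kappa$. The function $m$ jumps at $K_*$. Its limit is $\kappa$ from the side $\sigma(\lambda-K_*)\geq0$, and is $|\delta_1-\delta_0|+\kappa\geq3\kappa$ from the other side. Hence, for $(\lambda,J)$ near $(K_*,2\kappa)$,
\begin{equation}\label{Jump}
\begin{aligned}
1.9<J/m(\lambda)<2.1&\quad\text{if }\sigma(\lambda-K_*)\geq0,\\
0<J/m(\lambda)<0.7&\quad\text{if }\sigma(\lambda-K_*)<0.
\end{aligned}
\end{equation}

Choose smooth functions $a_\pm$ on $[0,1]$, with $0<a_-<a_+<2\pi$ on $(0,1)$, such that
\begin{align*}
a_-(x)&=x/4,&a_+(x)&=2\pi-x/4&&\text{near }x=0,\\
a_-(x)&=\pi+\tfrac56(1-x),&a_+(x)&=\pi+\tfrac32(1-x)&&\text{near }x=1.
\end{align*}
The graphs $\Gamma_\pm=\{y=a_\pm(x)\}$ meet at $\zeta_*=1+i\pi$. They form a Jordan curve $\Gamma$ which goes once around the cylinder $\C/2\pi i\mathbb Z$. Let
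\[
V_0=\{|\zeta|\leq2r_0\},\qquad V_1=\{|\zeta-\zeta_*|\leq2r_1\},\qquad X=\Gamma\cup V_0\cup V_1.
\]
Here $r_0,r_1<1/10$ are small, each disc meets $\Gamma$ in two radii, and $4(3+\Delta)r_0^2\leq\beta/4$. Put
\[
U(\zeta)=1+\frac{e^\zeta}{(e^\zeta-1)^2}=\frac1{\zeta^2}+\frac{11}{12}+O(\zeta^2).
\]

We claim that there is a continuous function $E^0$ on $X\setminus\{0\}$ with the following properties.

a) $E^0=U$ on $V_0$, and $E^0=K_*+2i\kappa+\sigma(1-i)(\zeta-\zeta_*)$ on $V_1$.

b) Write $E^0=K+iJ$. For $0<x<1$, and with either one-sided limit of $m$ at $K$,
\begin{equation}\label{Barrier}
J/m(K)+a_-'(x)<0\ \text{ on }\Gamma_-,\qquad J/m(K)+a_+'(x)>0\ \text{ on }\Gamma_+.
\end{equation}

c) $\int_\Gamma(E^0-U)\,d\zeta=0$.

Because both one-sided limits are included, \eqref{Barrier} is an open condition on $(x,K,J)$. For small $r_0$ and $r_1$, it follows from a) inside the two discs. Indeed, as $x\to0$, the ratio $J/m(K)$ tends to $\pm8/15$ along $\Gamma_\pm$, and $8/15>1/4$. In $V_1$ we have
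\begin{equation}\label{Linear}
\sigma(K-K_*)=(x-1)+(y-\pi).
\end{equation}
This is positive on $\Gamma_+$ and negative on $\Gamma_-$. So we can apply \eqref{Jump}, together with $1.9>3/2$ and $0.7<5/6$.

Next choose a closed segment $I\subset\Gamma_-\setminus(V_0\cup V_1)$ on which $a_-'=-5/6$, and put $E^0=0$ on $I$. Then \eqref{Barrier} holds on $I$. Extend $E^0$ continuously to the rest of $\Gamma$. Let $\chi\geq0$ be continuous on $X$ and vanish exactly on $V_0\cup V_1\cup I$. Adding a large multiple of $\pm i\chi$ on $\Gamma_\pm$ gives b).

To obtain c), note that on $I$ every value in the cone $\{J\leq c_0|K|/2\}$ satisfies \eqref{Barrier}. Every complex number $v$ is a sum $v_1+v_2$ of two elements of this cone: take $v_2$ real and very negative. Add $v_1\chi_1+v_2\chi_2$ to $E^0$, where $\chi_1,\chi_2\geq0$ are continuous, have disjoint supports in the interior of $I$, and have integral $1$ for arc length. As $I$ is straight, this changes the integral in c) by a fixed non-zero multiple of $v$. A suitable $v$ proves the claim.

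\medskip
{\bf Step 2: the polynomial $q$.} We use Mergelyan's theorem in the following form (see \cite[Chapter II]{Gam}). Suppose that the complement of a compact plane set in the Riemann sphere has finitely many components, and choose a point in each component. Then every function which is continuous on the set and holomorphic in its interior is a uniform limit of rational functions with poles only at the chosen points.

The complement of $\exp(X)$ has two components, containing $0$ and $\infty$ respectively. So $E^0-U$, which vanishes on $V_0$, is a uniform limit on $X$ of Laurent polynomials in $e^\zeta$. By c), their constant terms tend to $0$ and may be dropped. Each of them then has the form $-\phi''$, with $\phi$ a Laurent polynomial in $e^\zeta$.

Put $Y=2+5/\sqrt\kappa$. Approximate $e^\phi$ on $\{|x|\leq Y+1\}$ by a Laurent polynomial $F$ in $e^\zeta$. We may assume that $F$ has no zeros in this strip and, after adding a small constant, that its zeros are simple. For a suitable integer $l$, the formula
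\[
q(e^\zeta)=(e^\zeta-1)e^{l\zeta}F(\zeta)
\]
defines a polynomial $q$ with simple non-zero roots. Put
\[
\ell(\zeta)=\frac{d}{d\zeta}\log q(e^\zeta),\qquad E^1=1-\ell'=U-(\log F)''.
\]
Then $E^1-E^0$ is as small as we wish on $X$. By Cauchy's estimates it is also $C^1$-small on $V=\{|\zeta-\zeta_*|\leq r_1\}$. We fix $q$ so that this error is small enough for Step 4 below, so that $|E^1-U|\leq1$ on $V_0$, and so that $E^1$ satisfies \eqref{Barrier} on the disjoint compact sets
\[
\Gamma_\pm'=\Gamma_\pm\cap\{x\geq r_0/4,\ |\zeta-\zeta_*|\geq r_1/40\}.
\]

\medskip
{\bf Step 3: estimates for the actual map.} Let $P(z)=p(z)q(z^n)^\mu$, where $\mu\geq1$ and
\begin{equation}\label{Degrees}
\mu n^2\leq D\leq\mu(n+1)^2.
\end{equation}
In the rest of this proof, $o(1)$ refers to $n\to\infty$ and $\rho\to0$, uniformly in $\mu,p,\gamma_0,\theta$. For $|z|\geq1/2$,
\begin{equation}\label{Expansion}
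zL=D(1+O(\rho))+\mu n\ell,\qquad-z^2L'=D(1+O(\rho))+\mu n\ell-\mu n^2\ell'.
\end{equation}
We consider three regions.

{\it The strip $r_0/4\leq x\leq Y$.} Here $zL/D=1+o(1)$ and $-z^2L'/D=E^1+o(1)$. The same holds on a slightly larger strip, and so it holds for the $\zeta$-derivatives too. By \eqref{DefE}, we get $E=E^1+o(1)$ and $\lambda=\re E^1+o(1)$ in the $C^1$ norm. By Lemma \ref{LemmaStep}, one step changes $\zeta$ by
\begin{equation}\label{Motion}
\alpha\big(-1+iJ/m(\lambda)+o(1)\big),\qquad0<\alpha=\frac{hn}{2D}\leq\frac1{2n}.
\end{equation}
In particular, the steps have length $o(1)$, and they decrease $x$.

{\it The region $x>Y$.} We claim that $|T(z)-z|\leq4|z|/(n\sqrt\kappa)$. If $|zL|\geq D/2$ or $|L|\geq n^2/10$, this follows from part 1 of Lemma \ref{LemmaStep}. Otherwise \eqref{Expansion} gives $|\ell|\geq n/3$. Now $\ell$ is a rational function of $e^\zeta$, bounded at infinity, and its poles in $\zeta$ are simple with residue $1$. So $\zeta$ is within $O(1/n)$ of a pole. Therefore $|z|=1+o(1)$ and $\ell'=-\ell^2(1+o(1))$, whence $|L'|\geq n^4/10$. Part 2 of Lemma \ref{LemmaStep} now proves the claim.

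Consequently, in this region one step lowers $x$ by at most $5/\sqrt\kappa=Y-2$.

{\it Near a root $b$ with $b^n=1$.} Write $z=be^{\zeta/n}$. We apply Lemma \ref{LemmaTrap} with $\Lambda=D/b$ and $M=nr_0$. Since $\xi=n\zeta(1+o(1))$, we have $\Sigma\subset V_0$. There $\ell=1/\zeta+O(1)$, so \eqref{Expansion} gives
\[
(z-b)L/\mu=1+\xi+o(1+|\xi|).
\]
In particular $|L|\geq D/3$ and $s=o(1)$ on $\Sigma\setminus\{b\}$. Using $|sL^2|\leq\Delta|L|$, we also get
\[
\Big|\frac{(z-b)^2L^2}{\mu Z}-1\Big|\leq|\zeta^2E^1-1|+\Delta|\zeta|^2+o(1)\leq4(3+\Delta)r_0^2+o(1).
\]
By the choice of $r_0$, the lemma applies. Thus an orbit which enters $\Sigma$ never leaves it.

\medskip
{\bf Step 4: a disc which is not visited.} Consider an orbit with $|z_0|\geq2$, so that $x>Y$ initially. If $x\geq r_0/2$ for ever, there is nothing to prove. Otherwise, follow the orbit from its first point with $x\leq Y$ to its first point with $x<r_0/2$. By Step 3, this part of the orbit starts at $x>2$, and all its steps obey \eqref{Motion}.

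We show that it avoids $B_*=\{|\zeta-\zeta_*|\leq r_1/20\}$. Put $\psi=\sigma(\lambda-K_*)$. By \eqref{Linear} and the approximations above, we may assume that \eqref{Jump} holds on $V$, that $\nabla\psi$ is within $1/100$ of $(1,1)$ on $V$, and that $|\psi|<0.08r_1$ on $B_*$.

By \eqref{Jump} and \eqref{Motion}, a step inside $V$ has length at most $2.4\alpha$. It raises $\psi$ by at least $\alpha/4$ if $\psi\geq0$, and it lowers $\psi$ by at least $\alpha/4$ if $\psi<0$. Hence it increases $|\psi|$ by at least one tenth of its length. Before reaching $B_*$, the orbit would have to make consecutive steps inside $V$ of total length at least $0.9r_1$. It would then arrive with $|\psi|\geq0.09r_1$, a contradiction.

\medskip
{\bf Step 5: conclusion.} We show that the same part of the orbit never enters
\[
\mathcal S=\{0<x<1,\ a_-(x)<y<a_+(x)\}.
\]
An entering step meets $\Gamma$. It has length $o(1)$ and starts outside $B_*$, so it meets $\Gamma_-'$ or $\Gamma_+'$. Near $\Gamma_-'$, the set $\mathcal S$ is given by $y-a_-(x)>0$. But by \eqref{Barrier}, \eqref{Motion} and compactness, a step there changes $y-a_-(x)$ by
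\[
\alpha\big(J/m(\lambda)+a_-'(x)+o(1)\big)<0.
\]
Likewise, steps near $\Gamma_+'$ increase $y-a_+(x)$. So no step enters $\mathcal S$.

The first point with $x<r_0/2$ therefore has $x=r_0/2+o(1)$ and $|y|\leq x/4$ modulo $2\pi$. It lies in one of the traps $\Sigma$. Hence the whole orbit stays in $\{|z|>1/2\}$.

We now fix a small $\rho$, and take $n$ large enough that, in addition, the roots of $q(z^n)$ lie in $\{1/2<|z|<2\}$. For part 1, take $\mu=1$ and $n=\lfloor\sqrt D\rfloor$. For part 2, fix a large $n\geq100\deg q$ and take $\mu=\lfloor D/n^2\rfloor$. In both cases \eqref{Degrees} holds for large $D$. \qed

\subsection{Proof of Theorem \ref{Theorem2}}

We may assume that $Q$ is monic. Call an angle $\omega$ bad if, for some $l\geq1$, the open arc with centre $\omega$ and length $l/(5k)$ contains the arguments of at least $l$ roots of $Q$, counted with multiplicity. A compact set of bad angles can be covered by finitely many such arcs with no triple overlaps. Their total length is at most $2/5<2\pi/10$. So it suffices to treat $z_0=2e^{i\omega}$, where $\omega$ is not bad.

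Number the roots $b_1,\ldots,b_k$ so that $\arg b_l$ is at distance at least $l/(10k)$ from $\omega$. Put
\[
W=\Big\{\frac15\leq|z|\leq2,\ |\arg z-\omega|\leq\frac1{20k}\Big\},
\]
\[
\Phi(r)=k\log(2k)+\sum_{l=1}^k\frac1{(r-|b_l|)^2+l^2/k^2}.
\]
Then $\Phi=O(k^2)$ and $\int_0^2\Phi=O(k\log(2k))$. On $W$ we have $Q'/Q=O(k\log(2k))$ and $(Q'/Q)'=O(\Phi(|z|))$. So both $zL$ and $-z^2L'$ equal $D+O(\Phi)$, and $E=1/|z|+O(\Phi/D)$. For small $c$, Lemma \ref{LemmaStep} gives
\[
\frac{T(z)}z=1-\frac h{2D}\big(1+O(\Phi(|z|)/D)\big).
\]
Each step in $W$ thus lowers $|z|$ by a positive amount which is at most $1/k$, and it changes $\arg z$ by $O(\Phi/D)$ times that amount. Over one step $\Phi$ changes by a bounded factor. Hence the total change of $\arg z$ is $O(k\log(2k)/D)$, which is less than $1/(20k)$ for small $c$. By (F) the orbit leaves $W$, so it reaches $\{|z|<1/5\}$.

From then on $|P|\leq5^{-D}3^k$. On the annulus $\{1/4\leq|z|\leq1/3\}$ we have $|P|\geq4^{-D}6^{-k}$, which is larger. In $\{|z|\leq1/4\}$ we have $|L|\geq D$, so by Lemma \ref{LemmaStep} the steps are too short to jump over this annulus. The orbit therefore stays in $\{|z|<1/4\}$, and it converges to $0$ by (F). \qed

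\subsection{Proof of Theorem \ref{Theorem3}}

We will split simple roots off a multiple root, one at a time and at smaller and smaller scales. Since $T$ is discontinuous, we must make sure that a new splitting does not undo the earlier ones.

By the {\bf reference method} we mean $t=1$ if $\tau\geq1$, and $t=0$ if $\tau<1$. A point is {\bf regular} if $g\neq0$ there and none of the tests made in steps 1 and 3 of the algorithm is an equality. For $t=0$ this includes the invertibility of $H$. At a regular point, $T$ is jointly continuous in $(z,P,t)$, where $P$ varies among polynomials of the same degree. An orbit is {\bf good} if it consists of regular points and converges to a root. We have the following stability property.

\medskip
{\bf (S)} If a good orbit converges to a simple root, then for all nearby $(z_0,P,t)$ the orbit converges to the nearby simple root.
\medskip

Indeed, $s=t\delta_jg^\tau/|P'|^2$ is small near a simple root. By part 1 of Lemma \ref{LemmaTrap} and (F), the basin contains a disc around the root whose radius is uniform for nearby $(P,t)$. The orbit reaches this disc after finitely many regular steps.

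We call $P$ {\bf admissible} if the zeros of $L$ are simple, and every zero $a$ of $L'$ satisfies:

i) $L''(a)/L(a)^3\notin\R$;

ii) $\re\big(L(a)(a'-a)\big)\neq0$ for every other zero $a'$ of $L'$ with $|P(a')|=|P(a)|$.

The next lemma is close to the almost everywhere convergence results in \cite{Tetal,FHT}. We give a proof because we also need the regularity of the orbit, and the case $t=0$.

\begin{lemma}\label{LemmaGeneric}
Let $P$ be admissible of degree $d\geq2$. For the reference method with any fixed parameters, Lebesgue almost every initial point has a good orbit.
\end{lemma}

\begin{proof}
{\it Regularity.} The set $\{PP'P''\neq0\}$ is connected. So a quotient of real analytic functions on it either vanishes identically or vanishes only on a null set.

Fix $j$, and replace the outer absolute values in the denominators of \eqref{Eigen} by arbitrary signs. We call the resulting vector field $w$, and also $w/|w|$, a branch. At each point, $\widehat w$ agrees with one of these finitely many branches.

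As $z\to\infty$, we have $zL\to d$ and $\eta\to1-1/d$, and either $s=0$ or $|s|\to\infty$. The same alternative holds with $\delta_j\pm\kappa$ in place of $\delta_j$. So the denominators do not vanish near infinity, and equality in step 1 of the algorithm occurs only on a null set. Moreover, for each branch $v$ and each $0<\gamma\leq1$,
\[
\gamma v/z=x(1+o(1)),\qquad\text{with }x=x(z)\text{ real and }0<|x|\leq1/(2d-1).
\]
This has two consequences near infinity. First,
\[
\frac{f(z-\gamma v)-f(z)+\gamma\langle v,\nabla f\rangle/3}{xf(z)}=\frac{(1-x)^{2d}-1}x+\frac{2d}3+o(1)\leq-\frac d3+o(1),
\]
so the numerator on the left is non-zero. Second, $|\gamma v|\leq0.4|z|$, so by Brouwer's theorem the image of $z\mapsto z-\gamma v$ contains a neighbourhood of infinity. By Sard's theorem, the Jacobian of this map is not identically zero near infinity.

For an unnormalised branch, this numerator and this Jacobian are quotients of real analytic functions, so they vanish only on null sets. For $v=\pm w/|w|$, they have the form $F_1\pm F_2|w|$, where $F_1$, $F_2$ and $|w|^2$ are such quotients. The same conclusion follows by considering $F_1^2-F_2^2|w|^2$.

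Only countably many $\gamma$ occur. Thus the non-regular points form a null set, and preimages of null sets under $T$ are null. So almost every orbit consists of regular points.

{\it Critical cluster points.} For the reference method, $s\to0$ at every root. By Lemma \ref{LemmaTrap} and (F), an orbit which clusters at a root converges to it.

The other critical points of $f$ are the simple zeros of $L$, and they are non-degenerate saddle points. Near one of them $j=0$, the matrix $|A|^{-1}$ is Lipschitz, and Taylor's formula gives $h=\gamma_0$. So, in suitable coordinates $(x,y)$, the map $T$ differs from $((1-\gamma_0)x,(1+\gamma_0)y)$ by a map with a small Lipschitz constant. Two points whose orbits stay nearby must satisfy $|y-y'|\leq|x-x'|$, since otherwise $|y-y'|$ would grow geometrically. Such points lie on a Lipschitz graph. Taking preimages, only a null set of orbits converges to a saddle point.

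Also, $T$ is continuous at a saddle point and fixes it. So an orbit with finitely many cluster points, one of which is a saddle point, converges to that point. By (F), this finishes the proof for $t=1$.

{\it Non-critical cluster points for $t=0$.} Suppose that an orbit $\{z_k\}$ of regular points clusters at a non-critical point $a$. Put $v_k=z_{k+1}-z_k$ and $e_k=-\langle v_k,\nabla f(z_k)\rangle>0$. Armijo's condition gives $e_k\to0$, and we have $\langle|H|v_k,v_k\rangle=h_ke_k$.

Consider a subsequence converging to $a$. Since $e_k\geq h_kg^2/\|H\|$, we get $h_k\to0$. So, for large $k$, either the normalisation is active and $|v_k|=\gamma_0$, or the step $3v_k$ was rejected. In the second case Taylor's formula gives
\[
-e_k<-3e_k+\tfrac92h_ke_k+O(|v_k|^3).
\]
In both cases $e_k=O(|v_k|^3)$, and therefore
\begin{equation}\label{Jam}
e_k/|v_k|=O(e_k^{2/3})\to0,\qquad\langle|H|v_k,v_k\rangle/|v_k|^2=o(|v_k|).
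\end{equation}
Every limit of $v_k/|v_k|$ is thus orthogonal to $\nabla f(a)$ and lies in the kernel of $H(a)$. In the coordinate of Lemma \ref{LemmaFormula}, this says that $i-\bar\eta i=0$, that is, $L'(a)=0$.

Hence the cluster set is finite. By the preceding part it contains no critical point, so \eqref{Jam} holds along the whole orbit. By ii), consecutive points cannot approach two different cluster points. Therefore $z_k\to a$.

Consider the eigenvalue $\lambda_-=|P'|^2(1-|\eta|)$ of $H$. Its derivative at $a$ in the direction $i/L(a)$ is $|P'|^2\im(L''/L^3)$, which is non-zero by i). So, for some $c'>0$ and all large $k$,
\[
c'|v_k|\leq|\lambda_-(z_{k+1})-\lambda_-(z_k)|=o(|v_{k+1}|)+o(|v_k|),
\]
by \eqref{Jam}. Then $|v_k|$ is eventually increasing, which contradicts $v_k\to0$.
\end{proof}

\begin{lemma}\label{LemmaSplit}
There are absolute constants $c_1>0$ and $n_1\geq2$ with the following property. Let $n\geq n_1$, let $R$ be a polynomial with $R(0)\neq0$, and put $P_b=z^n(z-b)R$.

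1) If $P_0$ is admissible, then so is $P_b$ for all small $b\neq0$.

2) Fix $\tau$ and a bound for $\Delta$. There is $r>0$ such that, for all small $b\neq0$ and all parameters obeying this bound, the basin of $b$ for the reference method contains
\[
\{2|b|\leq|z|\leq r,\ |\arg(z/b)|\leq c_1/\sqrt n\}.
\]
\end{lemma}

\begin{proof}
1) For a polynomial with $l$ distinct roots, $L$ has $l-1$ zeros and $L'$ has $2l-2$ zeros. Those of $P_0$ are simple, and they persist together with the open conditions i) and ii). There are also one new zero of $L$ and two new zeros of $L'$. After division by $b$, these tend to the corresponding points for $z^n(z-1)$. As $|P_b|$ tends to $0$ at the new points, it suffices to check i), and the inequality in ii), for $z^n(z-1)$.

There the zeros of $L'$ are the two conjugate points $a=v/(v-1)$, with $v=\pm i\sqrt n$. We compute
\[
L(a)=n-1+2v,\qquad\frac{L''(a)}{L(a)^3}=\frac{-2}{2n+(1-n)v}.
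\]
Neither number is real, which proves both conditions.

2) By a rotation, assume $b>0$. Put $c_2=\sqrt{\beta/20}$ and $c_1=c_2/100$. Below, the constants in $O(\cdot)$ are absolute, while those in $O'(\cdot)$ may depend on $n$, $R$, $\tau$ and the bound for $\Delta$. For the reference method, $s=O'(1/|L|)$ near $0$. Let
\[
W=\{|z|\leq r,\ |\arg z|\leq2c_1/\sqrt n,\ \re z\geq b(1+c_2/\sqrt n)\},\qquad v=\frac z{z-b}.
\]
On $W$ we have $\re v\geq1$, $|v|=O(\sqrt n)$, and
\[
zL=n+v+O'(|z|),\qquad z^2L^2/Z=n+v^2+O'(|z|).
\]
Suppose that $\arg z\geq0$, the other case being symmetric. For large $n$,
\begin{equation}\label{Angle}
0\leq-\arg v\leq2\sqrt n\,(\arg z)/c_2\leq0.04.
\end{equation}
So, for small $r$, formula \eqref{Convex} gives $w/z=u+O'(|z|)$, where
\[
u=\frac{Z_0}{(n+v)(2\re Z_0-1)},\qquad Z_0=\frac{(n+v)^2}{n+v^2}.
\]
Here $1/Z_0=O(1/n)$ and $|\arg Z_0|\leq0.08$, so $|2nu-1|\leq1/5$ for large $n$. Furthermore,
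\[
\im\big((n+v)(n+\bar v^2)\big)=-(\im v)\big(n(2\re v-1)+|v|^2\big)\geq0,
\]
which gives $0\leq\arg u\leq2|\arg v|$. By \eqref{Angle}, the argument of $1-hu$ is non-positive and is $O(n^{-1/2}\arg z)$. For large $n$, multiplication by $1-hu$ therefore does not increase $|\arg z|$. Including the error term, we obtain on $W$
\[
|T(z)-z|\leq|z|/n,\qquad|z|-|T(z)|\geq h|z|/(4n),
\]
\[
|\arg T(z)|\leq|\arg z|+O'(|z|-|T(z)|).
\]

While an orbit is in $W$, the total increase of $|\arg z|$ is thus $O'(r)$. Choose $r$ so that this is less than $c_1/\sqrt n$. An orbit starting in the set of the statement leaves $W$ by (F), and it can do so only across the line $\re z=b(1+c_2/\sqrt n)$. With $\xi=n(z-b)/b$, its first point outside $W$ satisfies
\[
\re\xi=c_2\sqrt n+O(1),\qquad|\im\xi|\leq3c_1\sqrt n.
\]
This point lies in the set $\Sigma$ of Lemma \ref{LemmaTrap}, with $\mu=1$, $\Lambda=n/b$ and $M=2c_2\sqrt n$. On $\Sigma\setminus\{b\}$ we have $s=O'(b)$ and
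\[
(z-b)L=1+\xi(1+O(n^{-1/2}))+O'(b),
\]
\[
\frac{(z-b)^2L^2}Z=1+\frac{n(z-b)^2}{z^2}+O'(b).
\]
Since $n|z-b|^2/|z|^2\leq5c_2^2=\beta/4$, Lemma \ref{LemmaTrap} applies for large $n$ and small $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
1) Assume $d\geq2n_1$. Suppose first that $\Delta$ is bounded $\nu$-almost surely. By Lemma \ref{LemmaGeneric} and Fubini's theorem, almost every translate of an admissible polynomial has the property that $\nu$-almost every trial has a good orbit for the reference method.

For $n=d,d-1,\ldots,d-k$, we construct a monic admissible polynomial $P^{(n)}$ with this property. It has one root of multiplicity $n$ and $d-n$ simple roots, all in the open unit disc. The probability $m_n$ of converging to the multiple root will satisfy
\begin{equation}\label{Induction}
m_n\leq\big(1-c_1/(4\sqrt d)\big)^{d-n}.
\end{equation}
For $P^{(d)}$, take a suitable small translate of $z^d$.

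Given $P^{(n+1)}$, put the origin at its multiple root and write it as $z^{n+1}R$. Take $r$ from Lemma \ref{LemmaSplit}. For each good orbit converging to $0$, consider its first point in $\{|z|<r\}$. This point is regular, hence non-zero. By averaging over $\omega$, there is an angle $\omega$ such that the trials for which the argument of this point is at distance less than $c_1/\sqrt n$ from $\omega$ have probability at least $c_1m_{n+1}/(\pi\sqrt n)$. Call these trials selected.

Consider $P_b(z-a)$, where $\arg b=\omega$ and $a,b\to0$. Its orbit from $z_0$ is a translate of the orbit of $P_b$ from $z_0-a$. By continuity at regular points and Lemma \ref{LemmaSplit}, each selected trial converges to the new simple root once $a$ and $b$ are small enough. By (S), each good trial which converged to a simple root also continues to do so. By Fatou's lemma, the probability of the remaining trials has upper limit at most
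\[
\big(1-c_1/(\pi\sqrt n)\big)m_{n+1}.
\]
This is strictly less than the right side of \eqref{Induction}. So we can take $P^{(n)}=P_b(z-a)$, for a small $b$ and almost any small $a$.

Now apply (S) and Fatou's lemma to $P^{(d-k)}$. For all $P$ near it, and all $t$ near the reference value, the probability of not converging to one of the $k$ continued simple roots is at most $e^{-c_1k/(4\sqrt d)}$ plus an arbitrarily small error. These $P$ include a non-empty open subset of $\mathcal P_d$. If $\tau\geq1$, we keep $t=1$. If $\tau<1$, we obtain a small $t>0$ by multiplying the polynomials by a large constant.

For general $\nu$, condition on a large bound for $\Delta$, which adds another arbitrarily small error. Taking $c\leq c_1/5$ absorbs both errors.

2) Let $\nu$ be uniform on the $N$ trials, and put $k=\lfloor c^{-1}\sqrt d\log N\rfloor+1$. If $k\leq d/2$, then the probability of failure in part 1 is less than $1/N$, so it is zero. Thus at most $k$ roots are found. If $k>d/2$, there are fewer than $2k$ roots in all. The last assertion follows after adjusting the constants.
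\end{proof}

\section{Conclusions}

The good behaviour of BNQN in finding one root does not extend to finding all roots from initial points chosen in advance. For $\tau=1$, sampling the boundary of a disc may miss almost all the roots inside it, whatever the number of runs. For every $\tau>0$, sampling from a distribution which does not depend on $P$ may need $e^{c\sqrt d}$ runs in expectation to find more than half of the roots. These results do not concern procedures which modify $P$, such as deflation, or which adapt the initial points to $P$.

{\bf Future theoretical considerations:} The polynomial $Q$ in Theorem \ref{Theorem1} depends on the shifts. The proof uses the test on $minsp(A)$, so it does not cover the simplified implementation in \cite[Remark 4.1]{T}, which tests only invertibility. The polynomials in Theorem \ref{Theorem3} have roots at widely separated scales, and we have no matching upper bound for that theorem.

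{\bf Question 1.} a) Does BNQN have a finite universal set in every degree, if initial points inside the disc are allowed? b) For $\tau\neq1$ and arbitrary shifts, is there a polynomial with a root whose basin is bounded?

\end{document}
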